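\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{The price of suppressing model error\\ with finitely many point sensors}
\author{Claude}
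\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model error does not affect a Bayesian inverse problem if it lies in the kernel of the observation operator. We determine how closely this criterion can be met by finitely many point sensors, and how much information must be given up. The problem is to infer a parametrised source amplitude in a planar advection-diffusion-reaction equation with an unknown initial condition, in a generic medium. We prove that no nonzero observation operator built from the sensor records annihilates the model error. If the model error must be damped by a factor $\eps$, then the optimal observation operator damps the signal by $\eps^{1-\alpha+o(1)}$. At noise level $\sigma$, the resulting posterior ignores the model error, agrees asymptotically with the posterior of the correct model, and contracts at the minimax rate $\sigma^{\alpha+o(1)}$. The exponent $\alpha$ is the harmonic measure of a slit in the unit disc. It depends only on the area of the domain, the diffusivity, the recording window and the number of sensors, and $1-\alpha$ decays exponentially in the number of sensors.
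\end{abstract}

\section{Introduction}

Consider data $Y=\cO\cM^\dagger(\theta^\dagger)+\text{noise}$, where $\cO$ is a linear observation operator and $\cM^\dagger$ is the best model. Inference is carried out with an approximate model $\cM$, whose model error is $\delta^\dagger=\cM^\dagger-\cM$. Cvetkovi\'c, Lie, Bansal and Veroy \cite{CLBV} proposed to deal with $\delta^\dagger$ through the choice of $\cO$. If $\cO\delta^\dagger=0$, then the two models give the same posterior. The difficulty is to achieve this while the observations remain informative.

Their example is a parabolic equation $(\partial_t+\cL)w=s(x)\theta(t)$ in a planar domain. The amplitude $\theta$ is to be inferred, and the model error is the free evolution of an unknown initial condition. Point values of $(\partial_t+\cL)w$ satisfy the criterion, but ordinary sensors record $w$ itself at a few fixed points. The authors leave open the approximation of their operator by such measurements. They also ask how the criterion can be combined with the maximisation of information.

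We study both questions for $J$ fixed sensors that record during a window $(t_0,t_1)$, and we allow any linear processing of the records. Let $\kappa$ be the diffusivity and $|\cD|$ the area of the domain. The answers are governed by
\begin{equation}\label{eq:alpha}
\gamma:=\frac{4\pi\kappa J}{|\cD|},\qquad
\alpha:=\text{the harmonic measure at $0$ of the slit $[e^{-\gamma t_1},e^{-\gamma t_0}]$ in the unit disc}.
\end{equation}
That is, $\alpha\in(0,1)$ is the probability that planar Brownian motion started at $0$ hits the slit before the unit circle.

\paragraph{Contributions} We prove the following for a generic, arbitrarily small perturbation of any bounded advection and reaction coefficients. First, the criterion $\cO\delta^\dagger=0$ cannot be met for all initial conditions by any nonzero observation operator based on the sensors. Second, for amplitudes in a finite-dimensional space of exponential polynomials, damping the model error by $\eps$ costs exactly a factor $\eps^{1-\alpha+o(1)}$ in signal. An explicit observation operator attains this trade-off. Third, the approximate posterior for this operator merges with the best posterior and contracts at the rate $\sigma^{\alpha+o(1)}$. No estimator based on the complete sensor records has a better exponent.

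The main step is to show that $J$ sensors behave like one sensor observing a system with $J$ times fewer eigenvalues. For this we must exclude approximate polynomial relations between the eigenvalues and the values of the eigenfunctions at the sensors. We do so with a quantitative transversality estimate, which uses the logarithmic singularity of the Green function.

\subsection{Overview of related work}

Model error is usually treated by inferring it \cite{KO,BO} or by absorbing it into the noise \cite{KS}; an optimised version of the latter approach is given in \cite{SH}. Removing a nuisance term by projection is compared with these approaches in \cite{CS}. Our optimal observation operator is a projection of this familiar kind. What is new is the determination of its performance. Linear functionals that are insensitive to missing initial data go back to the sentinels of Lions \cite{Li}. The duality that links such functionals to minimax rates is standard \cite{Don}.

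In one space dimension the reciprocals of the eigenvalues are summable, and point sensors can be analysed with biorthogonal families \cite{FR,LK,Do}. In dimension two, final-state observability from finitely many points fails \cite[Proposition 3.3]{GLMO}. We are not aware of an earlier sharp rate for source estimation from finitely many point sensors in this dimension when the initial condition is unknown.

Several of our tools have classical sources. The extremal function in Section~\ref{sec:bounds} solves a constrained equilibrium problem of the type introduced by Rakhmanov \cite{Ra}. The filters are built from Blaschke--Potapov products \cite{Po}. Lemma~\ref{lem:cuts} uses the artificial gap method of Markus and Matsaev \cite{Ma}. Genericity through transversality is due to Uhlenbeck \cite{Uh} in qualitative form. Our quantitative version uses the complex Riemann function \cite{Ve} and inverts a variable-coefficient analogue of the transform in \cite{CQ}. Proposition~\ref{prop:base} concerns a block Krylov matrix. Such matrices are studied for Gaussian starting vectors in \cite{CEMMR}, whereas our starting vectors are point masses.

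\subsection{Outline}

Section~\ref{sec:main} states the results and reduces them to Theorem~\ref{thm:info}. Section~\ref{sec:nd} proves that the sensor readings are generically nondegenerate. Section~\ref{sec:bounds} deduces Theorem~\ref{thm:info}, and Section~\ref{sec:conc} concludes. The cited results that we use, labelled (F1)--(F4), and two technical lemmas are in Appendix~\ref{app:tech}. Appendix~\ref{app:proofs} contains the deferred proofs.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. The dot product on $\C^J$ is bilinear. The constant $C$ may change from line to line and may depend on the medium and the sensors, but not on the large integer $n$. We write $a\preceq b$ if $a\le e^{Cn^{3/4}}b$ for all large $n$. The Riesz measure of a subharmonic function $\psi$ is $\Delta\psi/(2\pi)$. We put
\[
U(z):=\int_0^1\log|z-x|\rd x,\qquad \|P\|_U:=\sup_{z\in\C}|P(z)|e^{-nU(z)},\quad P\in\cP_n,
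\]
where $\cP_n$ is the space of $\C^J$-valued polynomials of degree less than $n$.

\section{Trade-off between model error and information}\label{sec:main}

\subsection{Setup}

Let $\cD\subset\R^2$ be a bounded connected open set with smooth boundary. We choose the unit of length so that $\overline\cD\subset(0,2\pi)^2$. Fix $\kappa>0$, a vector field $v\in L^\infty(\cD;\R^2)$, and real functions $V\in L^\infty(\cD)$ and $s\in L^2(\cD)$. With homogeneous Neumann boundary conditions, consider
\[
(\partial_t+\cL)w=s(x)\theta(t),\quad w(\cdot,0)=b,\qquad \cL:=-\kappa\Delta+\omega\,(v\cdot\nabla+V)+W .
\]
The number $\omega$ and the function $W$ express genericity. Fix $\varrho>0$ and a smooth $\chi:\R^2\to[0,1]$ that equals $1$ near $\partial\cD$. Put $\cD_0:=\cD\setminus\operatorname{supp}\chi$ and
\[
W:=\varrho\sum_{\nu\in\Z^2}\bigl(e^{-|\nu|}\xi_\nu+(1+|\nu|)^{-4}\xi'_\nu\,\chi\bigr)e_\nu,\qquad e_\nu(x):=\cos(\nu\cdot x)+\sin(\nu\cdot x),
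\]
where the $\xi_\nu$ and $\xi'_\nu$ are independent standard normal variables. Almost surely, $W$ is $C^1$ on $\overline\cD$ and real-analytic in $\cD_0$. The layer $\cD\setminus\cD_0$ may be arbitrarily thin. For small $\varrho$ and for $\omega$ near $1$, the operator $\cL$ is a small perturbation of $-\kappa\Delta+v\cdot\nabla+V$. The observer knows $\cL$ and $s$.

We say that a statement holds \emph{generically} if the following is true for almost every $W$: for every $J$ and every choice of distinct sensor locations $x_1,\dots,x_J\in\cD_0$, the statement holds for $\omega=0$ and for Lebesgue-almost every $\omega\in\R$.

As in \cite{CLBV}, $\cM\theta$ is the solution with $b=0$, and the model error is $\delta_b(t):=e^{-t\cL}b$ with $b\in L^2(\cD)$. Fix $0<t_0<t_1$. The sensors map a state $w$ to the record $\mathcal Rw:=(w(x_j,\cdot))_{j\in[J]}$ in $\mathcal H:=L^2((t_0,t_1);\R^J)$. The record is corrupted by white noise of level $\sigma$. We write
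\[
\cS\theta:=\mathcal R\cM\theta,\qquad \cK b:=\mathcal R\delta_b .
\]
A \emph{sensor-based observation operator} is a map $\cO w=(\langle g_i,\mathcal Rw\rangle)_{i\in[m]}$, where $m\ge1$ and the $g_i\in\mathcal H$ are orthonormal. Orthonormality only whitens the noise, whose law is then $\mathcal N(0,\sigma^2I)$. The \emph{leakage} of $\cO$ is
\[
\ell(\cO):=\sup\{|\cO\delta_b|:\|b\|_{L^2}\le1\}.
\]

\begin{assumption}\label{ass}
The parameter space $\Theta\neq\{0\}$ is a finite-dimensional Euclidean space of real functions $\sum_{\zeta\in Z}p_\zeta(t)e^{-\zeta t}$, where the $p_\zeta$ are polynomials and $Z\subset\C$ is finite. No $\zeta\in Z$ is an eigenvalue of $\cL$, and for each $\zeta\in Z$ the function $(\cL-\zeta)^{-1}s$ is nonzero at some sensor.
\end{assumption}

This allows constant emission rates, polynomials and truncated Fourier series. The last condition is an identifiability condition: if it fails, then the amplitude $e^{-\zeta t}$ produces the same record as the initial condition $-(\cL-\zeta)^{-1}s$.

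The information about $\theta$ that survives the model error is the quadratic form
\begin{equation}\label{eq:I}
\begin{split}
I_\sigma(\theta)&:=\langle\cS\theta,(\sigma^2+\cK\cK^*)^{-1}\cS\theta\rangle
=\sup_{g\ne0}\frac{\langle g,\cS\theta\rangle^2}{\sigma^2\|g\|^2+\|\cK^*g\|^2}\\
&\phantom{:}=\min_b\bigl(\sigma^{-2}\|\cS\theta-\cK b\|^2+\|b\|^2\bigr).
\end{split}
\end{equation}
It is the Fisher information of the enhanced noise approach \cite{KS} when $b$ is modelled as white noise.

\begin{theorem}\label{thm:info}
The following holds generically. The operator $\cK^*$ is injective. Under Assumption~\ref{ass}, with $\alpha$ as in \eqref{eq:alpha},
\[
I_\sigma(\theta)=\sigma^{-2\alpha+o(1)}\quad\text{as $\sigma\to0$, uniformly in }|\theta|=1 .
\]
\end{theorem}

We prove Theorem~\ref{thm:info} in Sections~\ref{sec:nd} and~\ref{sec:bounds}.

\subsection{Optimal observation operators}

Let $\Pi_\eps$ be the spectral projection of $\cK\cK^*$ for the interval $[0,\eps^2]$. Let $\cO_\eps$ be the observation operator defined by an orthonormal basis of $\Pi_\eps\cS\Theta$. It has at most $\dim\Theta$ components, and $\ell(\cO_\eps)\le\eps$.

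\begin{theorem}\label{thm:trade}
Generically, $\ell(\cO)>0$ for every sensor-based observation operator $\cO$. Under Assumption~\ref{ass}, as $\eps\to0$,
\[
\sup_{\ell(\cO)\le\eps}\ \max_{|\theta|=1}|\cO\cM\theta|=\eps^{1-\alpha+o(1)}
\qquad\text{and}\qquad
\min_{|\theta|=1}|\cO_\eps\cM\theta|=\eps^{1-\alpha+o(1)} .
\]
\end{theorem}
\begin{proof}
The first claim is the injectivity of $\cK^*$. If $\ell(\cO)\le\eps$, then every unit vector $g$ in the span of the $g_i$ has $\|\cK^*g\|\le\eps$. By \eqref{eq:I}, $|\cO\cM\theta|^2\le2\eps^2I_\eps(\theta)$, which gives the upper bounds.

For the lower bounds, note that $|\cO_\eps\cM\theta|=\|\Pi_\eps\cS\theta\|$. The spectral theorem gives
\[
I_\sigma(\theta)\le\sigma^{-2}\|\Pi_\eps\cS\theta\|^2+2I_\eps(\theta).
\]
Take $\sigma=\eps^{1+\eta}$ with $\eta>0$. Then $I_\eps=o(I_\sigma)$, so $\|\Pi_\eps\cS\theta\|\ge\eps^{(1+\eta)(1-\alpha)+o(1)}$. Now let $\eta\to0$.
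\end{proof}

\subsection{Approximate posterior and minimax rate}

Fix a nondegenerate Gaussian prior $\mathcal N(m_0,\Sigma_0)$ on $\Theta$. Use the observation operator $\cO_\eps$ with $\eps=\sigma/\log(1/\sigma)$. Let $\mu^{y,\mathrm A}$ be the posterior for the model $\cM$, and let $\mu^{y,\dagger}$ be the posterior for the best model $\cM+\delta_b$.

\begin{theorem}\label{thm:bayes}
For all data $y$, both Kullback--Leibler divergences between $\mu^{y,\mathrm A}$ and $\mu^{y,\dagger}$ are at most $\|b\|^2/(2\log^2\sigma)$. Generically and under Assumption~\ref{ass}, as $\sigma\to0$,
\[
\sup_{|\theta^\dagger|,\|b\|\le1}\mathbb E\int|\theta-\theta^\dagger|^2\rd\mu^{Y,\mathrm A}(\theta)=\sigma^{2\alpha+o(1)},
\qquad
\inf_{\hat\theta}\sup_{|\theta^\dagger|,\|b\|\le1}\mathbb E|\hat\theta-\theta^\dagger|^2=\sigma^{2\alpha+o(1)} .
\]
The infimum is over all estimators based on the complete noisy record.
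\end{theorem}
\begin{proof}
Put $T=\cO_\eps\cM$. Both posteriors are Gaussian with covariance $\Sigma=(\Sigma_0^{-1}+\sigma^{-2}T^*T)^{-1}$, and their means differ by $\sigma^{-2}\Sigma T^*\cO_\eps\delta_b$. Since $\|T\Sigma^{1/2}\|\le\sigma$, both divergences are at most $|\cO_\eps\delta_b|^2/(2\sigma^2)$.

By Theorem~\ref{thm:trade}, $\|\Sigma\|\le\sigma^{2\alpha+o(1)}$. The error of the mean of $\mu^{Y,\mathrm A}$ is
\[
\Sigma\Sigma_0^{-1}(m_0-\theta^\dagger)+\sigma^{-2}\Sigma T^*(\cO_\eps\delta_b+\text{noise}),
\]
and its mean square is at most $C\|\Sigma\|$. This proves the upper bounds.

For the lower bounds, choose $\theta$ with $I_\sigma(\theta)=1$, so that $|\theta|=\sigma^{\alpha+o(1)}$. The minimiser $b$ in \eqref{eq:I} satisfies $\|b\|\le1$ and $\|\cS\theta-\cK b\|\le\sigma$. The laws of the noisy record under $(\theta,0)$ and $(0,b)$ therefore have divergence at most $1/2$. Le Cam's two-point inequality bounds the minimax risk from below by $|\theta|^2/C$.
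\end{proof}

\subsection{Example and remarks}

The slit $[r,1)$ has harmonic measure $1-\frac4\pi\arctan\sqrt r$ at the origin. Lengthening the slit in \eqref{eq:alpha}, or shrinking the disc, therefore gives
\begin{equation}\label{eq:explicit}
\frac4\pi\arctan e^{-2\pi\kappa Jt_1/|\cD|}\le1-\alpha\le\frac4\pi\arctan e^{-2\pi\kappa J(t_1-t_0)/|\cD|}.
\end{equation}
With a known initial condition the rate is $\sigma$. Hence a number of sensors of order $\log(1/\eta)$ is necessary and sufficient to attain the rate $\sigma^{1-\eta}$. For the values $\kappa=0.05$ and $(t_0,t_1)=(0.1,0.9)$ used in \cite{CLBV}, and for $|\cD|\le1$, \eqref{eq:explicit} gives $\alpha>0.83$ when $J=8$ and $\alpha>0.97$ when $J=16$.

To interpret \eqref{eq:alpha}, consider one sensor and eigenvalues $\gamma,2\gamma,3\gamma,\dots$. The model error is then a power series in $e^{-\gamma t}$. Estimating a constant signal amounts to analytic continuation from the slit to the origin, whose stability exponent is $\alpha$. The spacing $\gamma$ is $J$ times the mean spacing of the eigenvalues of $\cL$.

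Some genericity is needed. For the Laplacian on a disc, a sensor at the centre sees only the radial modes. Their eigenvalues have summable reciprocals, so an operator with zero leakage exists \cite{LK}.

\section{Nondegeneracy of the sensor readings}\label{sec:nd}

Rescaling time changes $I_\sigma$ by bounded factors, so we assume from now on that $\gamma=1$. We put $N:=Jn$.

\subsection{Nondegeneracy without advection}

Let $A:=-\kappa\Delta+W$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $\varphi_k$. By (F1), $\lambda_k=k/J+O(k^{3/5})$. For a configuration $x=(x_1,\dots,x_J)$, put $\Phi_k(x):=(\varphi_k(x_j))_{j\in[J]}$.

\begin{lemma}\label{lem:gap}
Almost surely, all $\lambda_k$ are simple, and $\lambda_{k+1}-\lambda_k\ge k^{-15}$ for all large $k$.
\end{lemma}

The next lemma says that $W$ can move the numbers $\varphi_k(x_j)$ independently of each other and of the eigenvalues. Put $\xi:=(\xi_\nu)_{|\nu|\le n}$.

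\begin{lemma}\label{lem:trans}
Almost surely, for every configuration $x$ of distinct points in $\cD_0$ there is $\varsigma\in(0,1)$ with the following property. Uniformly for $x'$ near $x$, and for $p\in\R^N$ and $q\in(\R^J)^N$ with $|p|,|q|\preceq1$,
\[
|q|\preceq\Bigl(\Bigl|\sum_{k\le N}\bigl(p_k\nabla_\xi\lambda_k+\nabla_\xi(q_k\cdot\Phi_k(x'))\bigr)\Bigr|+e^{-n}\Bigr)^{\varsigma}.
\]
\end{lemma}

We prove these lemmas in Appendices~\ref{app:gap} and~\ref{app:trans}.

Put $z_k:=\lambda_k/n$ and $w_k:=e^{-nU(k/N)}$. Split $[N]$ into the residue classes $C_1,\dots,C_J$ modulo $J$, each of size $n$. We claim that, for each $i$,
\begin{equation}\label{eq:lagr}
\|P\|_U\preceq\max_{k\in C_i}w_k|P(z_k)|\le\max_{k\le N}w_k|P(z_k)|\preceq\|P\|_U,\qquad P\in\cP_n.
\end{equation}
Indeed, the counting function of $(z_k)_{k\in C_i}$ differs by $O(n^{3/5})$ from that of the measure $n\rd x$ on $[0,1]$. Integration by parts gives, for bounded $z$,
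\[
\sum_{k\in C_i}\log\max(|z-z_k|,n^{-1/3})=nU(z)+O(n^{2/3}\log n).
\]
Only $O(n^{2/3})$ nodes lie within $n^{-1/3}$ of a given node, and distinct nodes are at least $n^{-C}$ apart by Lemma~\ref{lem:gap}. Thus the Lagrange polynomial of the node $z_k$ is $\preceq w_ke^{nU(z)}$ in modulus. Since $\|P\|_U$ is attained on $[0,1]$ by the maximum principle, the first inequality follows. The last one holds because $U(z_k)-U(k/N)=O(n^{-2/5}\log n)$.

Give $\cP_n$ the Euclidean norm of $(w_kP(z_k))_{k\in C_1}$. In these coordinates, the map
\[
T_n:P\mapsto\bigl(w_kP(z_k)\cdot\Phi_k(x)\bigr)_{k\le N}
\]
is a real $N\times N$ matrix.

\begin{proposition}\label{prop:base}
Almost surely, for every configuration $x$ of distinct points in $\cD_0$, the matrix $T_n$ has $o(n)$ singular values below $\exp(-n^{4/5})$.
\end{proposition}
\begin{proof}
\emph{Step 1: a family of rare events.} Fix rational numbers $c,\eta\in(0,1]$, and put
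\[
\eps:=\exp(-\eta n^{4/5}),\qquad \mu:=\eps^{c/(24J^2)}.
\]
A \emph{pattern} consists of an index $i\in[J]$, a set $B\subset[N]$, a configuration $x'\in(\cD_0\cap\eps\Z^2)^J$, and a vector $y\in(\R^J)^{C_i}$. We require that at most $|B|-cn/(2J)$ entries of $y$ lie outside $\{0,\pm1\}$, and that these entries belong to $\eps\Z\cap[-1/\mu,1/\mu]$. Patterns do not depend on $W$.

Given a pattern, let $P_y\in\cP_n$ satisfy $w_kP_y(z_k)=y_k$ for $k\in C_i$. Condition on all Gaussian coefficients except $\xi$, and consider
\[
F(\xi):=\bigl(w_kP_y(z_k)\cdot\Phi_k(x')\bigr)_{k\in B}.
\]
Where $\lambda_1,\dots,\lambda_N$ are simple, $F$ is smooth and is defined up to the signs of its components. We say that the pattern \emph{occurs} if $\xi$ belongs to the set $E$ of Lemma~\ref{lem:ball}, with $\eps/\mu$ in place of $\eps$. This has probability at most $(\eps/\mu^5)^{|B|}$.

For each $B$ there are at most $e^{Cn}(\eps\mu)^{-|B|+cn/(2J)}$ patterns. So the probability that some pattern occurs is at most
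\[
e^{Cn}\eps^{cn/(2J)}\mu^{-6N}=e^{Cn}\eps^{cn/(4J)}.
\]
This is summable in $n$. Almost surely, for each $J$, $c$ and $\eta$, no pattern occurs for large $n$.

\emph{Step 2: degeneracy produces a pattern.} Fix a typical $W$ and any configuration $x$. Suppose that, for some rational $c\in(0,1]$ and infinitely many $n$, at least $cn$ singular values lie below $\exp(-n^{4/5})$. Intersect the real span of their right singular vectors with the unit cube, and let $P$ be an extreme point of the intersection. At least $cn$ coordinates of $P$ equal $\pm1$. Moreover, $\|P\|_U\preceq1$ and $|T_nP|\le\sqrt N\exp(-n^{4/5})$.

Choose integers $L\ge2J^2/c$ and $K>24J^2/(c\varsigma)$, and put $\eps_l:=\exp(-K^{-l}n^{4/5})$. For some $l\in\{0,\dots,L-1\}$, at most $N/L$ of the numbers $w_k|P(z_k)|$, $k\le N$, lie in $(\eps_l,\eps_{l+1}]$. Pass to a subsequence on which $l$ is constant. Take $\eta=K^{-l}$, so that $\eps=\eps_l$, and put
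\[
B:=\{k\le N:w_k|P(z_k)|>\eps^{1/K}\}.
\]
Among the $JN$ numbers $w_kP_j(z_k)$, at most $J(|B|+N/L)-cn$ are farther than $\eps$ from $\{0,\pm1\}$. Some class $C_i$ therefore contains at most
\[
|B|+N/L-cn/J\le|B|-cn/(2J)
\]
of them. Round the values on this class and the sensor locations, with errors at most $C\eps$. This gives a pattern with $\|P_y-P\|_U\preceq\eps$, by \eqref{eq:lagr}.

We check that this pattern occurs for large $n$. The $\varphi_k$ and their gradients are bounded by $n^C$ near the sensors. Hence $|F(\xi)|\preceq\eps$, and so $|F(\xi)|\le\eps/\mu$.

By Lemma~\ref{lem:gap}, the $\lambda_k$ and $\Phi_k(x')$, $k\le N$, are holomorphic and bounded by $n^C$ on a complex ball of radius $n^{-C}$ around $\xi$. On a smaller ball of this kind, each difference of two nodes changes by a factor $1+O(1/n)$. Lagrange's formula gives $|F|\preceq1$ there. By Cauchy's estimates, $\|D^2F\|\le1/\mu$ on the ball of radius $\mu$.

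Finally, let $e\in\R^B$ be a unit vector. Then $DF(\xi)^\top e$ has the form in Lemma~\ref{lem:trans}. Here $q_k=e_kw_kP_y(z_k)$ for $k\in B$ and $q_k=0$ otherwise, while $p$ collects the derivatives with respect to the eigenvalues. We have $|p|,|q|\preceq1$ and $|q|\ge\eps^{1/K}/2$. By the choice of $K$, the lemma gives $|DF(\xi)^\top e|\ge\mu$.

Almost surely $|\xi|\le\dim\xi$ for large $n$. So the pattern occurs, which contradicts Step~1.
\end{proof}

\subsection{Nondegeneracy with advection}

For $\omega\ne0$ the operator $\cL$ need not be diagonalisable, so we work with groups of eigenvalues. For complex $\omega$ in a bounded set, the numerical range of $\cL$ lies inside a parabolic region
\[
\Lambda=\{\lambda:(\Im\lambda)^2\le C(\Re\lambda+C)\},
\]
at distance at least $1$ from its boundary. On $\partial\Lambda$ we thus have $\|(\lambda-\cL)^{-1}\|_{L^2\to H^2}\le C(1+|\lambda|)$.

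\begin{lemma}\label{lem:cuts}
For each $\omega$ there are numbers $1\le\tau_1<\tau_2<\cdots$ with $\tau_m\sim m^3$ such that $\|(\lambda-\cL)^{-1}\|_{L^2\to H^2}\le\exp(C\tau_m^{3/5})$ for all $\lambda\in\Lambda$ with $\Re\lambda=\tau_m$.
\end{lemma}

The proof is in Appendix~\ref{app:cuts}. The lines $\Re\lambda=\tau_m$ cut $\Lambda$ into compact cells $\Lambda_1,\Lambda_2,\dots$, where $\Lambda_m$ has its right edge at $\tau_m$. For a $\C^J$-valued function $G$ holomorphic near $\Lambda_m/n$, define a functional on $L^2(\cD)$ by
\[
\cE_m(G)b:=\frac1{2\pi i}\oint_{\partial\Lambda_m}\sum_jG_j(\lambda/n)\bigl((\lambda-\cL)^{-1}b\bigr)(x_j)\rd\lambda .
\]
It factors through the Riesz projection of the cell. For scalar holomorphic $f$, the functional calculus gives
\begin{equation}\label{eq:calc}
\|\cE_m(G)\|\le e^{C\tau_m^{3/5}}\sup_{\Lambda_m/n}|G|,\qquad
\|\cE_m(fG)\|\le e^{C\tau_m^{3/5}}\|\cE_m(G)\|\sup_{\Lambda_m/n}|f| .
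\end{equation}
For $\tau_m=O(n)$, the prefactors are $e^{o(n)}$, and $\Lambda_m/n$ lies within $o(1)$ of $\tau_m/n$.

With $r=n^{-1/3}$ and principal branches, put
\[
\Psi(z):=\exp\Bigl(-n\int_0^1\log(z+ir-x)\rd x-n\bigl(z-1+\sqrt{(z-1)^2+r^2}\bigr)\Bigr).
\]
For large $n$ the branch cuts avoid $\Lambda/n$, and on this set
\begin{equation}\label{eq:Psi}
\log|\Psi(z)|=-nU(z)-2n(\Re z-1)_++O(n^{2/3}\log n).
\end{equation}
Define $\cT_\omega P:=\sum_m\cE_m(\Psi P)$ for $P\in\cP_n$.

\begin{proposition}\label{prop:nd}
The following holds generically. For all $c,\eta>0$ and all large $n$, there is no subspace of $\cP_n$ of dimension at least $cn$ on which $\|\cT_\omega P\|\le e^{-\eta n}\|P\|_U$.
\end{proposition}
\begin{proof}
Fix $W$ and $x$ as in Proposition~\ref{prop:base}, a rational $c\in(0,1)$, and an integer $R$. The sum defining $\cT_\omega$ equals a single integral over $\partial\Lambda$, and one region $\Lambda$ serves for all complex $|\omega|<2R$. So $\cT_\omega$ is holomorphic on this disc. By \eqref{eq:lagr} and \eqref{eq:Psi}, $\|\cT_\omega\|\preceq1$ there.

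Put $k:=N-\lceil cn/2\rceil$ and $F_n(\omega):=\log\|\wedge^k\cT_\omega\|$. This is the sum of the logarithms of the $k$ largest singular values. It is subharmonic and at most $Cn^{7/4}$. For $\omega=0$ we have
\[
\|\cT_0P\|^2=\sum_l|\Psi(z_l)|^2\,|P(z_l)\cdot\Phi_l(x)|^2,
\]
so $|T_nP|\preceq\|\cT_0P\|$. Proposition~\ref{prop:base} then gives $F_n(0)\ge-Cn^{9/5}$.

By Cartan's estimate (F4), the set of $\omega\in[-R,R]$ with $F_n(\omega)<-n^{19/10}$ has measure at most $C\exp(-n^{1/10}/C)$. By the Borel--Cantelli lemma, almost every $\omega\in[-R,R]$ satisfies $F_n(\omega)\ge-n^{19/10}$ for all large $n$, and so does $\omega=0$. For such $\omega$, only $o(n)$ of the $k$ largest singular values can lie below $e^{-\eta n/2}$. Hence fewer than $cn$ singular values lie below this level. The claim follows from \eqref{eq:lagr}, since $c$ and $R$ range over countable sets.
\end{proof}

\section{Bounds on the information}\label{sec:bounds}

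In this section we fix a medium and sensors for which the conclusion of Proposition~\ref{prop:nd} holds.

\subsection{A maximum principle}

Each eigenvalue imposes one scalar condition on a $\C^J$-valued function. The next result shows that these conditions control all $J$ components.

\begin{proposition}\label{prop:max}
Let $\Omega\subset\C$ be a bounded domain containing $[0,1]$. Let $\psi\in C(\overline\Omega)$ be subharmonic in $\Omega$, with Riesz measure dominated by Lebesgue measure on $[0,1]$. Then, uniformly over $G\in C(\overline\Omega;\C^J)$ holomorphic in $\Omega$,
\[
\sup_\Omega|G|e^{-n\psi}\le e^{o(n)}\max\Bigl\{\sup_{\partial\Omega}|G|e^{-n\psi},\ \max_{\tau_m\le n}\|\cE_m(G)\|e^{-n\psi(\tau_m/n)}\Bigr\}.
\]
\end{proposition}
\begin{proof}
Suppose not. Then for some $\eta>0$ and infinitely many $n$ there is a $G$ for which the left side equals $1$ and the maximum on the right is at most $e^{-\eta n}$. The function $\log|G|-n\psi$ is subharmonic in $\Omega\setminus[0,1]$, so it vanishes at some $z_*\in[0,1]$.

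Fix a thin ellipse $\Gamma\subset\Omega$ around $[0,1]$. Comparison with the Green function of $\C\setminus[0,1]$ shows, after decreasing $\eta$, that $|G|\le e^{n\psi-\eta n}$ on $\Gamma$. Let $E_n$ be given by Lemma~\ref{lem:atom} for the subharmonic function $U-\psi$ and the closed region bounded by $\Gamma$.

Let $q$ be a scalar polynomial of degree at most $cn$ with $\max_\Gamma|q|=1$, and put $H:=qE_nG$. Then $|H|\le e^{nU-\eta n+o(n)}$ on $\Gamma$. Let $P_q\in\cP_n$ interpolate $H$ at the zeros of $Q(z)=\prod_{l\le n}(z-l/n)$. Hermite's formula gives, on compact sets inside $\Gamma$,
\begin{equation}\label{eq:herm}
|H(z)-P_q(z)|=\Bigl|\frac1{2\pi i}\oint_\Gamma\frac{Q(z)H(w)}{Q(w)(w-z)}\rd w\Bigr|\le e^{nU(z)-\eta n+o(n)} .
\end{equation}
By \eqref{eq:calc}, \eqref{eq:Psi} and \eqref{eq:herm},
\begin{equation}\label{eq:low}
\|\cE_m(\Psi P_q)\|\le e^{-\eta n+o(n)}\qquad\text{for }\tau_m\le n.
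\end{equation}

Next we bound $P_q$ from below. Fix $r>0$ such that every closed disc of radius $r$ centred on $[0,1]$ lies inside $\Gamma$, and $U$ varies by at most $\eta/4$ on it. Factorising $q$ shows that the mean of $\log|q|$ over $|z-z_*|=r$ is at least $-cn\log(C/r)$. Choose $c$ with $c\log(C/r)\le\eta/4$. The mean of $\log|G|$ over this circle is at least $n\psi(z_*)$. The mean of $\log|E_n|$ is at least $n(U-\psi)(z_*)-o(n)$. Hence $|H|\ge e^{nU-\eta n/2-o(n)}$ at some point of the circle, and \eqref{eq:herm} gives
\begin{equation}\label{eq:big}
\|P_q\|_U\ge e^{-\eta n/2-o(n)} .
\end{equation}
In particular the linear map $q\mapsto P_q$ is injective, and its range has dimension at least $cn$.

Put $c'=c/(4J)$. By (F1), the cells with $n<\tau_m\le(1+c')n$ contain $cn/4+o(n)$ eigenvalues. So the corresponding functionals $\cE_m(\Psi P)$ vanish on a subspace of the range of dimension at least $cn/2$. By \eqref{eq:calc} and \eqref{eq:Psi}, the cells with $\tau_m>(1+c')n$ contribute at most $e^{-c'n}\|P\|_U$ to $\cT_\omega P$. On this subspace, \eqref{eq:low} and \eqref{eq:big} now give
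\[
\|\cT_\omega P\|\le\bigl(e^{-\eta n/2+o(n)}+e^{-c'n}\bigr)\|P\|_U .
\]
This contradicts Proposition~\ref{prop:nd}.
\end{proof}

\subsection{Upper bound}

For $g\in\mathcal H$ put $\hat g(\lambda):=\int_{t_0}^{t_1}g(t)e^{-\lambda t}\rd t$, and let $h(z):=\max(-t_0\Re z,-t_1\Re z)$. Then $|\hat g(nz)|\le C\|g\|e^{nh(z)}$. The contour formula for the semigroup gives
\begin{equation}\label{eq:Kstar}
\cK^*g=\sum_m\cE_m(\hat g(n\,\cdot)),\qquad \|\cE_m(\hat g(n\,\cdot))\|\le e^{C\tau_m^{3/5}}\|\cK^*g\| .
\end{equation}

For $\theta=t^le^{-\zeta t}$, a particular solution of the equation is $w_\theta=(-\partial_\zeta)^l[e^{-\zeta t}(\cL-\zeta)^{-1}s]$. Extend this linearly to $\Theta$. Then
\begin{equation}\label{eq:signal}
\cS\theta=\mathcal Rw_\theta-\cK w_\theta(0).
\end{equation}
The number $\langle g,\mathcal Rw_\theta\rangle$ is a linear function of finitely many derivatives of $\hat g$ at the points of $Z$. By inspecting leading coefficients and using Assumption~\ref{ass}, we see that $\mathcal Rw_\theta\ne0$ for $\theta\ne0$.

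The next lemma describes the growth of an optimal filter. We prove it in Appendix~\ref{app:extremal}.

\begin{lemma}\label{lem:extremal}
There are a continuous subharmonic function $u$ on $\C$ and positive numbers $a,\beta,y_0$ and $r_1<r_2$ with the following properties.
\begin{enumerate}
\item[(i)] $u(0)=0$, $u\le a+h$, and $u=a+h+o(1)$ at infinity. On the rays $\{iy:|y|\ge y_0\}$, $u=a$.
\item[(ii)] Off these rays, the Riesz measure of $u$ is carried by $[0,r_2]$. Its density is at most $1$, and equals $1$ on $[0,r_1]$.
\item[(iii)] $u$ is nonincreasing on $\R$ and equals $-\beta$ on $[r_1,r_2]$.
\item[(iv)] $\beta/(a+\beta)=\alpha$, and this number depends continuously on $(t_0,t_1)$.
\end{enumerate}
By rescaling, we may arrange either $r_1=1$ or $r_2=1$.
\end{lemma}

\begin{proof}[Proof of the upper bound and of injectivity in Theorem~\ref{thm:info}]
Take $r_2=1$. Suppose that
\begin{equation}\label{eq:adm}
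\|g\|\le e^{an},\qquad\|\cK^*g\|\le e^{-\beta n}.
\end{equation}
Apply Proposition~\ref{prop:max} with $G(z)=\hat g(nz)$ and $\psi=u$, on the disc $|z|<R$ with the two rays removed. Given $\eta>0$, property (i) gives $|G|\le Ce^{nu+\eta n}$ on the boundary if $R$ is large. Since $u\ge-\beta$ on $[0,1]$, the cell terms are at most $e^{o(n)}$ by \eqref{eq:Kstar}. As $u(0)=0$ and $\eta$ is arbitrary, we obtain
\begin{equation}\label{eq:jet}
|\hat g(\lambda)|\le e^{o(n)}\quad\text{locally uniformly in $\lambda$, and uniformly under \eqref{eq:adm}}.
\end{equation}
By \eqref{eq:signal} and Cauchy's estimates, $|\langle g,\cS\theta\rangle|\le e^{o(n)}$ for $|\theta|=1$.

Let $n=\lceil\log(1/\sigma)/(a+\beta)\rceil$. Every $g$ with $\sigma^2\|g\|^2+\|\cK^*g\|^2=e^{-2(a+\beta)n}e^{2an}$ satisfies \eqref{eq:adm}, because $\sigma\ge e^{-(a+\beta)n}$. By \eqref{eq:I},
\[
I_\sigma(\theta)\le e^{2\beta n+o(n)}=\sigma^{-2\alpha+o(1)}.
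\]

If $\cK^*g=0$ and $\|g\|\le1$, then $e^{an}g$ satisfies \eqref{eq:adm} for every $n$. By \eqref{eq:jet}, $\hat g=0$, and so $g=0$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:info}]
Fix a small $\delta>0$. Take $u,a,\beta$ from Lemma~\ref{lem:extremal} for the shorter window $(t_0+\delta,t_1-\delta)$, with $r_1=1$. The function $h$ still refers to the original window, so
\[
u(z)+\delta|\Re z|\le a+h(z).
\]
Put $\beta':=\beta-\delta(a+\beta)/t_0$. By (iv), $\beta'/(a+\beta)\to\alpha$ as $\delta\to0$, so we may assume $\beta'>0$. Fix $R\ge4$ with $R^\delta\ge e^{a+\beta}$ and $t_0R\ge4(a+\beta)$.

\emph{Step 1: a matrix filter that annihilates the slow modes.} Let $X$ be the sum of the spectral subspaces of the cells with $\tau_m\le n$, and put $\cE:=\sum_{\tau_m\le n}\cE_m$. Choose a basis $f_1,\dots,f_{N'}$ of $X$ in which $\cL/n$ is upper triangular, with diagonal entries $\zeta_k$. By (F1), $N'=Jn+o(n)$.

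We construct matrix functions $B_0=I,B_1,\dots,B_{N'}$ such that $\cE(B_kG)$ vanishes on $f_1,\dots,f_k$ for every $G$ holomorphic on $|z|\le R$. Given $B_{k-1}$, consider the functional $G\mapsto\cE(B_{k-1}G)f_k$. It vanishes on multiples of $z-\zeta_k$, so it equals $G\mapsto d_k\cdot G(\zeta_k)$ for some $d_k\in\C^J$. Let $\pi_k$ be a rank-one orthogonal projection with $d_k^\top(I-\pi_k)=0$. Then
\[
B_k(z):=B_{k-1}(z)\Bigl(I-\pi_k+\frac{2R(z-\zeta_k)}{4R^2-\overline{\zeta_k}z}\,\pi_k\Bigr)
\]
has the required property.

The matrix $B:=B_{N'}$ is unitary on $|z|=2R$, and $\cE_m(BG)=0$ whenever $\tau_m\le n$. Proposition~\ref{prop:max}, applied to its columns on the disc $|z|<2R$, gives
\[
\|B(z)\|\le e^{n\psi(z)+o(n)},\qquad \psi(z):=\int_0^1\log\Bigl|\frac{2R(z-x)}{4R^2-xz}\Bigr|\rd x .
\]
The determinant of $B$ is the product of the scalar factors above. Let $\lambda$ range over a compact neighbourhood of $Z$ that avoids the spectrum. The distance from $\lambda$ to the $k$th eigenvalue, ordered by real part, is $(1+o(1))k/J$. Hence $|\det B(\lambda/n)|=e^{Jn\psi(0)+o(n)}$, and Cramer's rule gives
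\begin{equation}\label{eq:Binv}
\|B(\lambda/n)^{-1}\|\le e^{-n\psi(0)+o(n)} .
\end{equation}

\emph{Step 2: matching the signal.} By (ii), $u-\psi$ is subharmonic on $|z|<2R$ and harmonic near $0$. Let $E_n$ be given by Lemma~\ref{lem:atom} for this function on $|z|\le R$. Put
\[
G(z):=\Bigl(\frac{\sinh z}{z}\Bigr)^{\lfloor\delta n\rfloor}E_n(z)B(z)\,q(nz),
\]
where $q$ is a $\C^J$-valued polynomial of bounded degree.

By \eqref{eq:Binv} and $u(0)=0$, the matrix multiplying $q$ has an inverse of norm at most $e^{o(n)}$ when $nz$ is near $Z$. By Hermite interpolation, we can therefore give finitely many derivatives of $\lambda\mapsto G(\lambda/n)$ on $Z$ any bounded values, using a $q$ whose coefficients are at most $e^{o(n)}$. For $|\theta|=1$, choose values that would give $\langle g,\mathcal Rw_\theta\rangle=1$ if they were the derivatives of $\hat g$. They can be taken bounded uniformly in $\theta$.

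Since $|\sinh z/z|\le e^{|\Re z|}\min(1,1/|z|)$, we have on $|z|\le R$
\begin{equation}\label{eq:G}
|G(z)|\le e^{nu(z)+\delta n|\Re z|+o(n)}\min(1,1/|z|)^{\delta n}.
\end{equation}

\emph{Step 3: return to the time domain.} For $t\in(t_0,t_1)$ define
\[
g(t):=\frac n{2\pi i}\int_{-iR}^{iR}G(z)e^{nzt}\rd z .
\]
Then $\|g\|\le e^{an+o(n)}$, and
\[
\hat g(nw)=\frac1{2\pi i}\int_{-iR}^{iR}G(z)\,\frac{e^{nt_1(z-w)}-e^{nt_0(z-w)}}{z-w}\rd z .
\]
Let $|w|\le R/2$. Move the path to the right half of the circle $|z|=R$. Then move the term containing $t_1$ to the left half, which produces the residue $G(w)$. Estimating both arcs by \eqref{eq:G} gives
\begin{equation}\label{eq:trunc}
|\hat g(nw)-G(w)|\le R^{-\delta n}e^{an+nh(w)+o(n)}\le e^{-\beta n+nh(w)+o(n)} .
\end{equation}

We now estimate the sum in \eqref{eq:Kstar}. For cells with $\Lambda_m/n\subset\{|w|\le R/2\}$, \eqref{eq:trunc} lets us replace $\hat g(n\,\cdot)$ by $G$, with a total error of at most $e^{-\beta n+o(n)}$. If $\tau_m\le n$, then $\cE_m(G)=0$. For real $x\ge1$,
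\[
u(x)+\delta x\le\min(-\beta+\delta x,\ a-t_0x)\le-\beta' .
\]
So the other cells in this disc contribute at most $e^{-\beta'n+o(n)}$. On the remaining cells we have $\Re\lambda\ge Rn/3$ and $|\hat g(\lambda)|\le C\|g\|e^{-t_0\Re\lambda}$. They contribute at most $e^{an-t_0Rn/4+o(n)}$. Altogether,
\[
\|\cK^*g\|\le e^{-\beta'n+o(n)} .
\]
By \eqref{eq:signal} and \eqref{eq:trunc}, $\int g\cdot\cS\theta\rd t=1+o(1)$. These bounds remain valid when $g$ is replaced by its real part.

With $n=\lceil\log(1/\sigma)/(a+\beta)\rceil$, \eqref{eq:I} gives $I_\sigma(\theta)\ge\sigma^{-2\beta'/(a+\beta)+o(1)}$. Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:info}.
\end{proof}

\section{Conclusion}\label{sec:conc}

In a generic planar medium, finitely many point sensors cannot annihilate the model error caused by an unknown initial condition. They can suppress it to any accuracy, at a price given by \eqref{eq:alpha}. Choosing the observation operator and then ignoring the model error attains the minimax exponent, so neither joint inference nor a modified noise model can improve this exponent. For $\omega=0$ the result holds for all sensor configurations simultaneously. In that case sensor placement cannot improve the exponent either, whereas additional sensors improve it exponentially fast.

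The impossibility of zero leakage does not depend on the parameter space, and the minimax lower bound extends to every parameter class that contains a ball of $\Theta$. We have proved attainability only under Assumption~\ref{ass}; the exponent for nonparametric amplitudes remains open. Our results also do not cover a prescribed medium, or sensor arrays that change with $\sigma$, such as shrinking finite difference stencils.

\appendix

\section{Technical lemmas}\label{app:tech}

We use the following published results.

\begin{enumerate}
\item[(F1)] \emph{Weyl's law.} The Neumann operator $-\kappa\Delta$ has $|\cD|\lambda/(4\pi\kappa)+O(\lambda^{3/5})$ eigenvalues below $\lambda$; the sharper remainder $O(\lambda^{1/2})$ is in \cite{SV}. By the min-max principle the same holds for $A$. The number of eigenvalues of $\cL$ with real part below $\lambda$, counted with algebraic multiplicity, has the same leading term \cite[Chapter I]{Ma}.

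\item[(F2)] \emph{Spectral inequality.} If $f\in\operatorname{span}(\varphi_1,\dots,\varphi_N)$ and $D'\subset\cD$ is a disc of fixed radius, then $\|f\|_{L^2}\le e^{C\sqrt n}\sup_{D'}|f|$. This is \cite[Theorem 1]{BM}, applied to $f/\varphi_1$ and the Neumann operator $\varphi_1^{-2}\operatorname{div}(\varphi_1^2\nabla\,\cdot)$, whose density is positive and Lipschitz.

\item[(F3)] \emph{Analytic regularity.} Let $(A-\lambda)u=f$ in a disc compactly contained in $\cD_0$, with $|\lambda|\le2n$ and $\|u\|_{L^2}\le1$. Suppose that $f$ extends holomorphically to a concentric ball in $\C^2$, with $|f|\le1$. Then $u$ extends to a smaller ball, independent of $n$, with $|u|\le e^{C\sqrt n}$. This is \cite[Section 7.5]{Ho}, applied to $u(y)e^{y_3\sqrt{\lambda/\kappa}}$ and the fixed operator $A-\kappa\partial_{y_3}^2$.

\item[(F4)] \emph{Cartan's estimate} \cite[Lecture 11]{Le}. Let $F\le M$ be subharmonic on a disc of radius $2R$, with $F\ge-M$ at some point of the concentric disc of radius $R$. For $0<\delta<1/2$, we have $F\ge-CM\log(1/\delta)$ on the smaller disc, outside discs of total diameter at most $\delta R$. The constant $C$ is absolute.
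\end{enumerate}

\begin{lemma}\label{lem:ball}
Let $F$ be a $C^2$ map from an open subset of $\R^d$ to $\R^m$, possibly defined only up to the signs of its components. Let $\eps>0$ and $0<\mu\le(100d)^{-2}$. Let $E$ be the set of points $\xi$ such that
\[
|\xi|\le d,\qquad|F(\xi)|\le\eps,\qquad|DF(\xi)^\top e|\ge\mu|e|\quad\text{for all }e,
\]
and such that $F$ is defined with $\|D^2F\|\le1/\mu$ on the ball of radius $\mu$ around $\xi$. Then the standard Gaussian measure of $E$ is at most $(\eps/\mu^4)^m$.
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes of side $l=\mu^2/(2\sqrt d)$. Consider a cube containing a point $\xi_0\in E$, and let $Y$ be the row space of $DF(\xi_0)$. On the cube, $\|DF-DF(\xi_0)\|\le\mu/2$. So within the cube, $E$ meets each translate of $Y$ in a set of diameter at most $4\eps/\mu$. The projection of the cube onto $Y^\perp$ has volume at most $\binom dml^{d-m}$. Hence $E$ occupies at most the fraction $(4d\eps/(\mu l))^m$ of the cube. The Gaussian density varies by a factor of at most $2$ on the cube. Summing over the cubes gives the claim.
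\end{proof}

\begin{lemma}\label{lem:atom}
Let $\psi$ be continuous and subharmonic near a compact convex set $K\subset\C$. There are functions $E_n$, holomorphic near $K$, with $\log|E_n|\le n\psi+o(n)$ on $K$. Equality holds up to $o(n)$ on compact subsets near which $\psi$ is harmonic. For fixed $r$, the mean of $\log|E_n|$ over any circle $|z-z_*|=r$ in $K$ is at least $n\psi(z_*)-o(n)$. All errors are uniform.
\end{lemma}
\begin{proof}
Near $K$, write $\psi(z)=\int\log|z-w|\rd\nu(w)+\Re f(z)$, with $\nu$ compactly supported and $f$ holomorphic. Choose $\nu_n=n^{-1}\sum_l\delta_{w_l}$ on the support of $\nu$ such that $\nu_n\to\nu$ weakly. Put $E_n=e^{nf}\prod_l(z-w_l)$. For fixed $r$, the integrals $\int\log\max(|z-w|,r)\rd\nu_n(w)$ converge uniformly on $K$. After adding $\Re f$, the limit is the mean of $\psi$ over the circle of radius $r$ around $z$. This mean is at least $\psi(z)$, and it tends to $\psi(z)$ uniformly as $r\to0$. All three claims follow.
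\end{proof}

\section{Deferred proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\emph{Step 1: eigenfunctions reach the boundary layer.} Let $D'$ be the part of $\cD$ in an open neighbourhood of $\partial\cD$ on which $\chi=1$. Choose $\chi_0\in C_c^\infty(\cD)$ equal to $1$ near $\cD\setminus D'$, and put $u=\chi_0\varphi_k$. Integration by parts in two dimensions gives
\[
\kappa\|\nabla u\|^2=\int(y\cdot\nabla u+u)\,(-\kappa\Delta-\lambda_k)u\rd y .
\]
By the Poincar\'e and Caccioppoli inequalities,
\[
\|\nabla u\|\le C\|(-\kappa\Delta-\lambda_k)u\|\le C+C\sqrt k\,\|\varphi_k\|_{L^2(D')} .
\]
On the other hand, $\kappa\|\nabla u\|^2\ge\lambda_k\|u\|^2-C$ and $\|u\|\ge1-\|\varphi_k\|_{L^2(D')}$. Hence $\|\varphi_k\|_{L^2(D')}\ge1/C$ for large $k$.

\emph{Step 2: some direction splits each pair.} Put
\[
d_{k,\nu}:=\Bigl|\int_\cD\chi e_\nu\varphi_k\varphi_{k+1}\Bigr|+\Bigl|\int_\cD\chi e_\nu(\varphi_{k+1}^2-\varphi_k^2)\Bigr| .
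\]
By Step~1, one of the functions $\chi\varphi_k\varphi_{k+1}$ and $\chi(\varphi_{k+1}^2-\varphi_k^2)$ has $L^1$ norm at least $1/C$. Its extension by zero to the torus has total variation $O(\sqrt k)$. So it differs from its Fej\'er mean of order $k$ by $O(k^{-1/2}\log k)$ in $L^1$. For large $k$ it follows that $d_{k,\nu}\ge k^{-3}$ for some $|\nu|\le2k$. For every $k$, unique continuation shows that some $d_{k,\nu}$ is positive.

\emph{Step 3: a one-parameter estimate.} Fix $\nu$ and $k$, and consider $A+t\chi e_\nu$ for $t\in\R$. Let $m_{il}$ be the matrix of $\chi e_\nu$ in the eigenbasis at $t$. Put $g=\lambda_{k+1}-\lambda_k$ and $S_k=\lambda_1+\dots+\lambda_k$. By the variational principle, $S_k$ is concave and $2k$-Lipschitz in $t$. Since $g=S_{k+1}-2S_k+S_{k-1}$, both $S_k'$ and $g'$ have total variation at most $Ck$.

By Rellich's theorem, the following holds outside a discrete set of $t$. If $g=0$, then the perturbation is scalar on the common eigenspace, so $d_{k,\nu}=0$. If $g>0$, then
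\[
g'=m_{k+1,k+1}-m_{kk},\qquad -S_k''=2\sum_{i\le k<l}\frac{m_{il}^2}{\lambda_l-\lambda_i}\ge\frac{2m_{k,k+1}^2}{g}.
\]
The second formula gives $\int_{\{g<\eta\}}m_{k,k+1}^2\rd t\le Ck\eta$. Integration by parts gives
\[
\int_{\{g<\eta\}}(g')^2\rd t=\int g'\,(\min(g,\eta))'\rd t\le Ck\eta .
\]
So the set $\{t:g<\eta,\ d_{k,\nu}\ge\delta\}$ has measure at most $Ck\eta/\delta^2$, with an absolute constant $C$.

Condition on all coefficients except $\xi'_\nu$. We obtain
\[
\mathbb P(g<\eta,\ d_{k,\nu}\ge\delta)\le C\varrho^{-1}(1+|\nu|)^4k\eta/\delta^2 .
\]
Letting $\eta\to0$ proves simplicity. Now take $\eta=k^{-15}$ and $\delta=k^{-3}$, and sum over $|\nu|\le2k$. The result is $O(k^{-2})$, and the Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:trans}}\label{app:trans}

By scaling, we may assume $|p|,|q|\le1$. Write $x$ for $x'$; all constants below are locally uniform in the configuration. Let $\epsilon$ be the quantity in parentheses in the lemma. We may assume $\epsilon\le1$. We call a quantity \emph{small} if it is at most $e^{C\sqrt n}\epsilon^\varsigma$ for some $C,\varsigma>0$ independent of $n$, $p$ and $q$.

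\emph{Step 1: the gradient.} Put $\Gamma_{kj}:=\sum_{l\ne k}\varphi_l(x_j)\varphi_l/(\lambda_l-\lambda_k)$. Since $H^2\subset C^0$, Lemma~\ref{lem:gap} gives $\|\Gamma_{kj}\|_{L^2}\le n^C$. Also $(A-\lambda_k)\Gamma_{kj}=\delta_{x_j}-\varphi_k(x_j)\varphi_k$. By first-order perturbation theory, the component with index $\nu$ of the gradient in the lemma is $\varrho e^{-|\nu|}\int_\cD Fe_\nu$, where
\[
F:=\sum_kp_k\varphi_k^2-\sum_{k,j}q_{kj}\varphi_k\Gamma_{kj},\qquad\|F\|_{L^2}\le n^C .
\]

\emph{Step 2: the singularity at a sensor.} Fix $j$ and put the origin at $x_j$. Treat $z=y_1+iy_2$ and $\bar z=y_1-iy_2$ as independent complex variables. Write
\[
\mathsf D:=-A/(4\kappa)=\partial\bar\partial-\mathsf W,\qquad\mathsf W:=W/(4\kappa),\qquad\mathsf I:=\int_0^z\!\!\int_0^{\bar z}.
\]
Let $R_k$ solve the Volterra equation $R_k=1+\mathsf I((\mathsf W-\lambda_k/(4\kappa))R_k)$. Picard iteration shows that $|R_k|\le e^{C\sqrt n}$ on a fixed bidisc, and that
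\[
R_k=\sum_{i\ge0}\Bigl(-\frac{\lambda_k}{4\kappa}\Bigr)^i\rho_i,\qquad
\rho_i:=\bigl((1-\mathsf{IW})^{-1}\mathsf I\bigr)^i(1-\mathsf{IW})^{-1}1 .
\]
The function $\rho_i$ is divisible by $(z\bar z)^i$.

We have $(A-\lambda_k)R_k=0$, and $R_k-1$ is divisible by $z\bar z$. Therefore
\[
(A-\lambda_k)(R_k\log|y|)=-2\pi\kappa\delta_0-2\kappa(\partial R_k/\bar z+\bar\partial R_k/z),
\]
and the last term is holomorphic. Apply (F3) to $\varphi_k$, to $\Gamma_{kj'}$ for $j'\ne j$, and to $\Gamma_{kj}+(2\pi\kappa)^{-1}R_k\log|y|$. We obtain
\begin{equation}\label{eq:log}
F=\frac{H\log|y|}{2\pi\kappa}+H_0,\qquad
H:=\sum_kq_{kj}\varphi_kR_k=\sum_{i\ge0}\rho_i\,\mathsf D^if,\qquad f:=\sum_kq_{kj}\varphi_k .
\end{equation}
Here $H$, $H_0$ and $f$ are holomorphic and bounded by $e^{C\sqrt n}$ on a complex ball of fixed radius $r_0$.

\emph{Step 3: $H$ is small.} Extend $F$ by zero to the torus. Let $\tilde F(y,y_3)$ be its Poisson extension to $y_3>0$, which multiplies the Fourier coefficients by $e^{-|\nu|y_3}$. By Step~1, $|\tilde F|\le C\epsilon$ for $2\le y_3\le3$.

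Near the annulus $r_0/4\le|y|\le r_0/2$, the function $F$ is analytic, with a fixed radius of convergence and the bound $e^{C\sqrt n}$. Subtract the harmonic function $\sum_i(-y_3^2)^i\Delta^iF/(2i)!$ from $\tilde F$ and reflect the difference oddly. This continues $\tilde F$ harmonically to a fixed neighbourhood of the annulus in $\R^3$, with a bound of the same form. A fixed chain of three-ball inequalities now shows that $F$ is small on the annulus.

For a real unit vector $e$, \eqref{eq:log} shows that $w\mapsto F(\exp(w)\,e)$ is holomorphic for $\Re w<\log r_0$. It is bounded by $e^{C\sqrt n}$ on fixed rectangles, and it is small on a real segment. By the two-constants theorem, it is also small on the translate of this segment by $2\pi i$. The two values differ by $iH(\exp(w)\,e)/\kappa$. So $H$ is small on the annulus. Applying the two-constants theorem in each variable, along a fixed chain of polydiscs, shows that $H$ is small on a fixed complex neighbourhood of $0$.

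\emph{Step 4: $H$ controls $f$.} Let $M=\lceil C_1\sqrt n\rceil$. By (F2), $\sup_{|y|\le r_0/8}|f|\ge e^{-C\sqrt n}\|f\|_{L^2}$. The holomorphic extension of $f$ is bounded by $e^{C\sqrt n}\|f\|_{L^2}$. If $C_1$ is large, the Taylor polynomial of $f$ of degree $M$ therefore satisfies the same lower bound up to a factor $2$.

Substitute $y=\delta y'$ with $\delta=M^{-3}$, and work in the variable $y'$. The identity $H=\sum_i\rho_i\mathsf D^if$ keeps its form, with $\mathsf W$ replaced by $\delta^2\mathsf W(\delta\,\cdot)$. For a germ $g$, put $g^{(a,b)}:=\partial^a\bar\partial^bg(0)$ and
\[
\|g\|_m:=\max_{a+b\le m}|g^{(a,b)}|,\qquad|g|_*:=\sum_{a+b\le M}M^{a+b}|g^{(a,b)}| .
\]
We have just shown that $\|f\|_M\ge e^{-C\sqrt n\log n}\|f\|_{L^2}$. By Step~3 and Cauchy's estimates, $\|H\|_M$ is small.

After the substitution, $|\mathsf W^{(a,b)}|\le C\delta^2a!\,b!\,(C\delta)^{a+b}$. By Leibniz's rule, multiplication by $\mathsf W$ has norm at most $C\delta^2$ for $|\cdot|_*$ and for each $\|\cdot\|_m$ with $m\le M$. The operator $\mathsf I$ has norm at most $M^2$ for $|\cdot|_*$. Consequently, uniformly for $i\le M/2$,
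\[
\|\mathsf D^if-(\partial\bar\partial)^if\|_{M-2i}=o(1)\|f\|_M,\qquad
\bigl|\rho_i-(z\bar z)^i/(i!)^2\bigr|_*=o(1)M^{2i}.
\]
Now use Leibniz's rule, the divisibility of $\rho_i$ by $(z\bar z)^i$, and the inequality $\binom al\le M^{l-i}\binom ai$ for $i\le l\le a\le M$. For $a+b\le M$ we get
\[
H^{(a,b)}=\sum_{i\le\min(a,b)}\binom ai\binom bi\bigl(f^{(a,b)}+o(1)\|f\|_M\bigr).
\]
Choose $(a,b)$ with $|f^{(a,b)}|=\|f\|_M$. This shows that $\|H\|_M\ge\|f\|_M/2$ for large $n$.

Hence $(\sum_kq_{kj}^2)^{1/2}=\|f\|_{L^2}\le e^{C\sqrt n\log n}\epsilon^\varsigma$ for each $j$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}

Put $A_0=-\kappa\Delta$, so that $(\cL-A_0)(A_0+1)^{-1/2}$ is bounded. For large $\tau$, let $\rho=\tau^{3/5}$ and $F=i\rho\,\mathbf 1_{[\tau-\rho,\tau+\rho]}(A_0)$. By (F1), $F$ has rank $O(\rho)$. The normal operator $A_0+F$ has no spectrum in $|\lambda-\tau|<\rho$. Since $\sqrt\tau=o(\rho)$, a Neumann series gives $\|(\cL+F-\lambda)^{-1}\|\le4/\rho$ for $|\lambda-\tau|\le\rho/2$.

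On this disc, $d(\lambda):=\det(1-F(\cL+F-\lambda)^{-1})$ is holomorphic, and $|d|\le e^{C\rho}$. At $\lambda_*=\tau+i\rho/16$, the numerical range gives $\|(\cL-\lambda_*)^{-1}\|\le C/\rho$. Hence
\[
|d(\lambda_*)|^{-1}=|\det(1+F(\cL-\lambda_*)^{-1})|\le e^{C\rho}.
\]
By (F4), there is $\tau'\in[\tau,\tau+\rho/16]$ such that $|d|\ge e^{-C\rho}$ on the segment $\Re\lambda=\tau'$, $|\Im\lambda|\le\rho/16$. This segment crosses $\Lambda$. On it, Cramer's rule gives $\|(\cL-\lambda)^{-1}\|\le e^{C\rho}$, and elliptic regularity gives the same bound into $H^2$. Take $\tau=(m+m_0)^3$ with $m_0$ large, and put $\tau_m=\tau'$. \qed

\subsection{Proof of Lemma~\ref{lem:extremal}}\label{app:extremal}

Put $c_i=\cosh t_i$ and $\Omega_+=\{\Im z>0\}\setminus[i,i\infty)$. The function $\sqrt{1+z^2}/z$ maps $\Omega_+$ conformally onto the lower half-plane. Define $f:\Omega_+\to\{\Re f>0,\ 0<\Im f<\pi\}$ and $u$ by
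\[
\cosh f(z)=\frac{c_1+c_0}2-\frac{c_1-c_0}2\,\frac{\sqrt{1+z^2}}z,\qquad u(z):=-\Re\int_0^zf(w)\rd w ,
\]
and extend $u$ by $u(\bar z)=u(z)$. The singularity of $f$ at $0$ is logarithmic. In $\Omega_+$ we have $\partial_xu=-\Re f$ and $\partial_yu=\Im f$.

On the negative real axis, $f$ is real and exceeds $t_1$. On the positive real axis, $\cosh f$ increases from $-\infty$ to $c_0$. Let $r_1$ and $r_2$ be the points where it equals $-1$ and $1$. Then $\Im f=\pi$ on $(0,r_1]$, $\Re f=0$ on $[r_1,r_2]$, and $f$ is real on $[r_2,\infty)$. The Riesz density on $\R$ is $\Im f/\pi$. This proves (ii) and (iii), with $\beta:=-u(r_1)>0$ and $y_0=1$.

On both sides of $[i,i\infty)$ the function $f$ is real, and it is larger on the left side. So $u$ equals the constant $a:=u(i)>0$ on this ray, and its Riesz measure there is positive. Thus $u$ is continuous and subharmonic on $\C$. At infinity, $f=t_0+O(z^{-2})$ in the right quadrant and $f=t_1+O(z^{-2})$ in the left quadrant. Hence $u=a+h+o(1)$. Since $u\le a$ on the imaginary axis, the maximum principle in the left and right half-planes gives $u\le a+h$. This proves (i).

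Where $z$ and $f$ are both real, we have
\[
|z|=\tfrac12(c_1-c_0)\,\bigl|(\cosh f-c_0)(\cosh f-c_1)\bigr|^{-1/2}.
\]
The asymptotics of $u$ along the two real half-lines give
\[
a=\int_{-\infty}^0(f-t_1)\rd x=\int_{t_1}^\infty|z|\rd f,\qquad
a+\beta=t_0r_2+\int_{r_2}^\infty(t_0-f)\rd x=\int_0^{t_0}|z|\rd f .
\]
With $p(w)=(w^2-1)(w-c_0)(w-c_1)$, it follows that
\begin{equation}\label{eq:ratio}
\frac a{a+\beta}=\int_{c_1}^\infty\frac{\rd w}{\sqrt{p(w)}}\bigg/\int_1^{c_0}\frac{\rd w}{\sqrt{p(w)}} .
\end{equation}

The map $w=(\zeta+1/\zeta)/2$ sends the slit disc in \eqref{eq:alpha}, with $\gamma=1$, onto the complement of $[-1,1]\cup[c_0,c_1]$ in the Riemann sphere. It sends $0$ to $\infty$. On this complement, take the branch of $\sqrt p$ that is positive on $(1,c_0)$; it is negative on $(c_1,\infty)$. The function $\Re\int_1^wp^{-1/2}$ is single-valued, bounded and harmonic. It vanishes on $[-1,1]$ and is constant on $[c_0,c_1]$, so it is a multiple of the harmonic measure of $[c_0,c_1]$. Evaluating it at $\infty$ shows that \eqref{eq:ratio} equals $1-\alpha$. This proves (iv).

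Finally, replacing $u(z)$ by $u(rz)/r$ preserves (i)--(iv), with $a,\beta,y_0,r_1,r_2$ divided by $r$. \qed

\end{document}
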